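# A short proof of local asymptotic normality for the sampled Cox–Ingersoll–Ross drift under the strict Feller condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ning (2026) showed that the drift of an ergodic Cox–Ingersoll–Ross (CIR) diffusion, sampled with vanishing mesh over a growing horizon, satisfies local asymptotic normality (LAN) for every Feller index above 1. We give a simpler proof of the same theorem. One Itô isometry shows that a weighted sum of autoregression residuals approximates the continuous score. Jensen's inequality and Fatou's lemma then give the expansion of the sampled likelihood. The proof needs no cutoff of the score, no truncation of likelihood ratios, no ergodic theorem, and no moments other than those of orders $1$ and $-1$.

*Keywords:* Cox–Ingersoll–Ross process, local asymptotic normality, high-frequency observations, martingale estimating function, Jensen's inequality

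*2020 MSC:* Primary 62M05; Secondary 62F12, 60J60.

## 1. Setting and statement

Consider the equation

$$dX_t=(a-bX_t)\,dt+\sqrt{2\sigma X_t}\,dW_t,\qquad X_0=x_0, \tag{1.1}$$

where $\sigma>0$ and $x_0>0$ are known and $\theta=(a,b)$ ranges over $\Theta=(\sigma,\infty)\times(0,\infty)$. Thus the Feller index $r=a/\sigma$ exceeds one. Let $\mathbb P_\theta$ be the law of the solution on the space of continuous paths, and let $(\mathcal F_t)$ be the coordinate filtration. The data are the values of $X$ at the times $t_k=k\Delta_n$, $0\le k\le n$, where

$$\Delta_n\to0,\qquad T_n=n\Delta_n\to\infty. \tag{1.2}$$

They generate the $\sigma$-field $\mathcal G_n$ and have law $Q_{\theta,n}$.

The subscript $0$ on $\mathbb P$ and $\mathbb E$ refers to a fixed point $\theta_0=(a_0,b_0)\in\Theta$. The continuous score at this point and its projection on the data are

$$M_T=\begin{pmatrix}M_T^a\\ M_T^b\end{pmatrix}=\frac1{2\sigma}\int_0^T\begin{pmatrix}1/X_s\\ -1\end{pmatrix}\sqrt{2\sigma X_s}\,dW_s,\qquad \widehat M_n=\mathbb E_0[M_{T_n}\mid\mathcal G_n]. \tag{1.3}$$

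**Theorem 1.1** (Ning, 2026)**.** *Assume* (1.2)*, let $h_n\to h\in\mathbb R^2$ be deterministic, and put $\theta_n=\theta_0+h_n/\sqrt{T_n}$. Then $\theta_n\in\Theta$ for large $n$, and under $\mathbb P_0$,*

$$\log\frac{dQ_{\theta_n,n}}{dQ_{\theta_0,n}}(X_{t_0},\dots,X_{t_n})=h_n^\top\frac{\widehat M_n}{\sqrt{T_n}}-\frac12h_n^\top I_0h_n+o_{\mathbb P_0}(1),\qquad \frac{\widehat M_n}{\sqrt{T_n}}\xrightarrow{\mathcal L}\mathcal N_2(0,I_0), \tag{1.4}$$

*with the positive definite matrix*

$$I_0=\frac1{2\sigma}\begin{pmatrix}b_0/(a_0-\sigma)&-1\\-1&a_0/b_0\end{pmatrix}.$$

*Observation of the whole path on $[0,T_n]$ gives LAN with the same rate and the same matrix. On the boundary $r=1$, the continuous-observation information for $a$ is infinite.*

*Relation to earlier work.* Ben Alaya et al. (2020) obtained LAN by Malliavin calculus for $r>(11+\sqrt{89})/2$. Ning (2026) reached all $r>1$ by starting from the continuous experiment, recovering its score from the grid, and conditioning the likelihood ratio in the manner of Le Cam and Yang (1988). We keep that plan and replace its two main steps.

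For the recovery, Ning cuts the score off near zero, centers a primitive of the remaining part with the semigroup, and balances two error terms. Section 3 instead expands one square. For the conditioning, Ning proves a transfer lemma by uniform integrability and truncation. Section 4 instead uses a one-sided bound, which suffices because a likelihood ratio has mean one.

Both replacements use familiar objects. The statistic in Section 3 is a linear martingale estimating function of the kind studied by Bibby and Sørensen (1995) and Overbeck and Rydén (1997), and used by Ning and Shimizu (2026) for a related model. The bound in Section 4 is the inequality behind the EM algorithm (Dempster et al., 1977). Appendix A gives further comparisons.

## 2. Two moments and the continuous experiment

From now on $(a,b)=(a_0,b_0)$. We quote two classical facts about (1.1); see Ikeda and Watanabe (1989, Chapter IV, Example 8.2) or Lamberton and Lapeyre (2008, Section 6.2.2). First, for each parameter in $\Theta$ there is a unique solution, and it stays in $(0,\infty)$ for all time. Second, for $\lambda\ge0$,

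$$\mathbb E_0[e^{-\lambda X_t}]=(1+\lambda c_t)^{-r}\exp\Big(-\frac{\lambda x_0e^{-bt}}{1+\lambda c_t}\Big),\qquad c_t=\frac\sigma b(1-e^{-bt}). \tag{2.1}$$

In particular, the mean $\mu_t=\mathbb E_0[X_t]=rc_t+x_0e^{-bt}$ always lies between $x_0$ and $a/b$.

**Lemma 2.1** (First inverse moment)**.** *The function $\varphi(t,\varepsilon)=\mathbb E_0[(X_t+\varepsilon)^{-1}]$ is bounded on $[0,\infty)^2$ and tends to $b/(a-\sigma)$ as $(t,\varepsilon)\to(\infty,0)$.*

*Proof.* We have $\varphi(t,\varepsilon)=\int_0^\infty e^{-\lambda\varepsilon}\,\mathbb E_0[e^{-\lambda X_t}]\,d\lambda$. Since $e^{-u}\le(1+u/r)^{-r}$ for $u\ge0$, the transform (2.1) is at most $(1+\lambda\mu_t/r)^{-r}$. As $\inf_t\mu_t>0$ and $r>1$, this gives an integrable majorant independent of $(t,\varepsilon)$. By dominated convergence, the limit is $\int_0^\infty(1+\lambda\sigma/b)^{-r}d\lambda=b/(a-\sigma)$. □

The bracket of $M$ is

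$$J_T=\frac1{2\sigma}\int_0^T\begin{pmatrix}1/X_s&-1\\-1&X_s\end{pmatrix}ds,$$

so $\mathbb E_0\|M_T\|^2=O(T)$. Itô's formula gives

$$(a-\sigma)\int_0^T\frac{ds}{X_s}=bT+\log\frac{X_T}{x_0}-2\sigma M_T^a,\qquad b\int_0^TX_s\,ds=aT+x_0-X_T-2\sigma M_T^b .$$

Because $|\log x|\le x+1/x$, all terms on the right other than $bT$ and $aT$ are $O(\sqrt T)$ in $L^1$. Hence, as $T\to\infty$,

$$J_T/T\to I_0\quad\text{in }L^1(\mathbb P_0),\qquad M_T/\sqrt T\xrightarrow{\mathcal L}\mathcal N_2(0,I_0). \tag{2.2}$$

The second limit is the martingale central limit theorem: for a continuous martingale starting at zero, convergence in probability of $\langle M\rangle_T/T$ to a deterministic matrix makes $M_T/\sqrt T$ asymptotically centered normal with that covariance (Whitt, 2007, Theorem 2.1).

**Lemma 2.2** (Girsanov formula)**.** *If $\theta_0+v\in\Theta$, then on $\mathcal F_T$ the measure $\mathbb P_{\theta_0+v}$ has density $L=\exp(v^\top M_T-\frac12v^\top J_Tv)$ with respect to $\mathbb P_0$.*

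*Proof.* We recall the usual localization. Let $\tau_m$ be the exit time from $(1/m,m)$. Up to $\tau_m$, the integrand of $v^\top M$ is bounded and the coefficients of (1.1) are Lipschitz. Girsanov's theorem and uniqueness for the stopped equation give

$$\mathbb P_{\theta_0+v}(A\cap\{\tau_m>T\})=\mathbb E_0[L\,\mathbf 1_{A\cap\{\tau_m>T\}}],\qquad A\in\mathcal F_T.$$

Now let $m\to\infty$, using that $\tau_m\uparrow\infty$ almost surely under both laws. □

Since $\Theta$ is open, it contains $\theta_n$ for large $n$. The path likelihood ratio $L_n$ of $\theta_n$ to $\theta_0$ on $[0,T_n]$ then satisfies

$$\log L_n=h_n^\top\frac{M_{T_n}}{\sqrt{T_n}}-\frac12h_n^\top\frac{J_{T_n}}{T_n}h_n. \tag{2.3}$$

Together with (2.2), this is the known LAN property of the continuous experiment (Overbeck, 1998).

## 3. Recovery of the score from autoregression residuals

Put $\varepsilon_n=\frac ab(e^{b\Delta_n}-1)$ and $Y_k=X_{t_k}+\varepsilon_n$. As (3.2) below shows, $Y_k$ is the conditional mean of $e^{b\Delta_n}X_{t_{k+1}}$ given $\mathcal F_{t_k}$. A natural discrete version of the score (1.3) is therefore

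$$U_n=\frac1{2\sigma}\sum_{k=0}^{n-1}\begin{pmatrix}1/Y_k\\-1\end{pmatrix}\big(e^{b\Delta_n}X_{t_{k+1}}-Y_k\big). \tag{3.1}$$

**Proposition 3.1** (Score recovery)**.** *Under* (1.2)*,*

$$\mathbb E_0\|M_{T_n}-\widehat M_n\|^2\le\mathbb E_0\|M_{T_n}-U_n\|^2=o(T_n).$$

*Proof.* The inequality holds because $U_n$ is $\mathcal G_n$-measurable. For $t_k<s\le t_{k+1}$, write $w_s=e^{b(s-t_k)}\ge1$. The product rule applied to (1.1) gives

$$w_sX_s=X_{t_k}+\frac ab(w_s-1)+\int_{t_k}^sw_u\sqrt{2\sigma X_u}\,dW_u. \tag{3.2}$$

The integral is a square-integrable martingale, since $\mu_t$ is bounded. Thus $\mathbb E_0[w_sX_s\mid\mathcal F_{t_k}]\le Y_k$, and the $k$th residual in (3.1) is the value of this integral at $s=t_{k+1}$. The weight $1/Y_k$ is bounded and $\mathcal F_{t_k}$-measurable, so the Itô isometry yields

$$2\sigma\,\mathbb E_0\|M_{T_n}-U_n\|^2=\sum_{k=0}^{n-1}\int_{t_k}^{t_{k+1}}\mathbb E_0\Big[X_s\Big(\frac1{X_s}-\frac{w_s}{Y_k}\Big)^2+X_s(w_s-1)^2\Big]ds.$$

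Expand the first square and condition its last term on $\mathcal F_{t_k}$:

$$\mathbb E_0\Big[\frac1{X_s}-\frac{2w_s}{Y_k}+\frac{w_s^2X_s}{Y_k^2}\Big]\le\mathbb E_0\Big[\frac1{X_s}-\frac{w_s}{Y_k}\Big]\le\varphi(s,0)-\varphi(t_k,\varepsilon_n).$$

After the substitution $s=uT_n$, we obtain

$$\frac{2\sigma}{T_n}\mathbb E_0\|M_{T_n}-U_n\|^2\le\int_0^1\big\{\varphi(uT_n,0)-\varphi(\lfloor un\rfloor\Delta_n,\varepsilon_n)\big\}\,du+(e^{b\Delta_n}-1)^2\sup_t\mu_t.$$

For each $u>0$, both time arguments tend to infinity, and $\varepsilon_n\to0$. By Lemma 2.1, the integrand is uniformly bounded and tends to zero. Hence the right side tends to zero. □

## 4. The sampled likelihood by Jensen's inequality

*Proof of Theorem 1.1.* Restricting a density to a sub-$\sigma$-field amounts to conditioning it. The likelihood ratio in (1.4) is therefore $\widetilde L_n=\mathbb E_0[L_n\mid\mathcal G_n]$, and $\mathbb E_0[\widetilde L_n]=1$. By (2.3) and the $L^1$ limit in (2.2),

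$$R_n:=\mathbb E_0[\log L_n\mid\mathcal G_n]=h_n^\top\frac{\widehat M_n}{\sqrt{T_n}}-\frac12h_n^\top I_0h_n+o_{\mathbb P_0}(1).$$

Proposition 3.1 and (2.2) give $\widehat M_n/\sqrt{T_n}\xrightarrow{\mathcal L}\mathcal N_2(0,I_0)$. So $R_n$ converges in law to $R\sim\mathcal N(-q/2,q)$, where $q=h^\top I_0h$.

Jensen's inequality gives $\widetilde L_n\ge e^{R_n}$. Fatou's lemma for convergence in law gives $\liminf_n\mathbb E_0[e^{R_n}]\ge\mathbb E[e^R]=1$. Consequently,

$$\mathbb E_0\big|\widetilde L_n-e^{R_n}\big|=1-\mathbb E_0[e^{R_n}]\longrightarrow0. \tag{4.1}$$

Since $(R_n)$ is tight, it follows that $\widetilde L_ne^{-R_n}\to1$ in probability. Taking logarithms proves (1.4).

The matrix $I_0$ has positive diagonal entries and determinant $1/(4\sigma(a-\sigma))>0$, so it is positive definite. The continuous experiment was treated in Section 2. Finally, at $r=1$ the invariant law $\pi$ is exponential with mean $\sigma/b$, so the information $(2\sigma)^{-1}\int x^{-1}\pi(dx)$ for $a$ is infinite. □

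**Remark 4.1.** Proposition 3.1 also shows that (1.4) holds with the closed-form statistic $U_n$ in place of $\widehat M_n$.

## Appendix A. Comparison with related proofs

**Why no cutoff is needed.** In Ning (2026, Section 3), the recovery error consists of centered time integrals, which are estimated by Cauchy–Schwarz. For the uncut score this would require $\mathbb E_0[X_s^{-2}]$, which is infinite when $r\le2$. This is the reason for the cutoff, and for the inverse moment of order above one that controls the discarded part. In Proposition 3.1 the error is a stochastic integral. Its bracket carries a factor $X_s$, so only $\mathbb E_0[X_s^{-1}]$ appears. The shift $\varepsilon_n$ is not tuned: it is the intercept of the exact autoregression. Ning's estimate also provides a rate of recovery. That rate is not part of Theorem 1.1, and we do not derive one.

**Why no transfer lemma is needed.** Lemma 4.1 of Ning (2026) starts from an expansion that holds only in probability. Such an expansion does not survive conditioning without further work. Here the expansion of $\log L_n$ holds in $L^1$, so the logarithm can be conditioned directly, and (4.1) shows that the gap in Jensen's inequality is negligible. The last step is the argument of Scheffé's lemma. Wang and Blei (2019, Section 3.4) also use Jensen's inequality to compare LAN expansions, for variational likelihoods.

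**Standard inputs.** Both proofs use positivity, the Girsanov formula and the martingale central limit theorem. Ning (2026) also quotes the CIR ergodic theorem and time-uniform moment bounds. In their place we use the marginal law (2.1), through the standard Laplace representation of an inverse moment, and the two Itô identities preceding (2.2). These identities appear as Equation (1.4) of that paper.

**Other models.** Ning and Shimizu (2026) treat volatilities proportional to $x^\gamma$ with $1/2<\gamma<1$, for which all inverse moments are finite. Their LAN proof uses semigroup centering and conditional-likelihood transfer. They use the exact conditional mean to construct an efficient estimator, and they compare its estimating function with the score. Their Lemma 3.2 combines a convexity bound with the mean-one property, as (4.1) does, in order to differentiate the path likelihood on a fixed horizon. Cheng (2026) recovers the continuous score of a hidden switching diffusion from the grid, under a uniform ellipticity condition that excludes (1.1).
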